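\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\valg}{v^{\mathrm{alg}}}

\title{What a Feature Ranking Is Worth:\\ Exact Learning Curves for Sparse Models with Independent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can rank the features of a prediction problem before any data are seen. Validation limits the harm such a prior can do, but does not say how much it can help. We answer this question exactly, to first order in the sample size $n$, when the features are independent, the response depends on at most $s=o(n)$ of them, and a base learner can learn from any $s$ given features with $o(n)$ samples. The response may be categorical, or have a bounded density satisfying a moment condition. Charge the feature of rank $j$ the cost $\log\max\{1,j/s\}$. The optimal log loss is $H(Y\mid X_A)$, where $A$ minimizes $nH(Y\mid X_A)$ plus the cost of $A$. One exhaustive-search procedure attains this value on every instance, up to a factor $1+o(1)$ in $n$ and an additive $o(1)$. In the same sense it matches the Bayes predictor of every prior that agrees with the ranking and, for identically distributed features, loses nothing under an adversarial ranking.

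For linear regression with isotropic Gaussian design, unit Gaussian noise and bounded signal, we also find the exact limit of algorithms that use the design through matrix--vector products. A bounded number of products comes arbitrarily close to this limit, and $o(n)$ adaptive products cannot pass it. If the relevant features have total cost $\tau n$, the optimal worst-case prediction error tends to $e^{2\tau}$ for unrestricted estimators and to $1/(1-2\tau)_+$ for these algorithms, both capped by the worst-case error of predicting zero.
\end{abstract}

\section{Introduction}

In data-scarce problems with meaningful feature names, a large language model (LLM) can score each feature for relevance. Such scores have been used as Lasso weights \citep{llmlasso} and in Bayesian variable selection \citep{skinner}. The Statsformer method of Zhang et al.\ \citep{statsformer} passes them through a grid of monotone maps, injects the results into several learners, and stacks the fitted models. Its authors prove a \emph{floor}: the stack competes with its prior-free members. They explore the \emph{ceiling}, the gain available from a good prior, by simulation, and leave a characterization of optimality open.

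A guarantee relative to a library cannot provide that characterization. It does not say whether another monotone map would do better, whether perfectly calibrated probabilities would beat raw scores, or how much accuracy the scores can buy at all. Earlier theory for feature priors is mostly about linear models. It gives rates up to constants for a suggested ordering \citep{stokell}, and recovery thresholds for groups of features with known sparsity levels \citep{khajehnejad,sed}.

Even without a prior, exact answers have been limited. For $k$-sparse regression with $p$ Gaussian features, the minimax constant is known when $n\gg k\log(p/k)$ \citep{sucandes,guo}. In the regime $n\asymp k\log(p/k)$, where a prior can change the risk by a constant, the minimax risk is known up to constants \citep{verzelen}. Sharp results in this regime assume a known signal distribution, such as equal coefficients \citep{rxz} or a discrete prior \citep{luneau}.

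We compute the ceiling for sparse models with independent features, for any response model that the base learner can learn quickly once the features are given. Under Assumptions~\ref{as:model} and~\ref{as:learner} below, we obtain three results.

\begin{itemize}[leftmargin=*]
\item \emph{\textbf{An exact, model-agnostic ceiling.}} A minimization over subsets of the relevant features gives the learning curve of each instance. One procedure attains it without knowing the response law or the quality of the ranking (Theorem~\ref{thm:upper}). No Bayes predictor whose prior agrees with the ranking does better to first order (Theorem~\ref{thm:bayes}). Only the order of the scores matters.

\item \emph{\textbf{A floor that needs no validation.}} For identically distributed features, the curve is minimax over all rankings at least as good as the given one (Theorem~\ref{thm:local}). Under any ranking, the procedure matches the best prior-free method to first order.

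\item \emph{\textbf{An exact ceiling for gradient methods.}} In Gaussian linear regression with bounded signal, a scalar recursion gives the best error reachable with $o(n)$ matrix--vector products (Theorems~\ref{thm:iht} and~\ref{thm:query}). The lower bound is unconditional. Its range is the largest possible in order, since $n$ products reveal the whole design.
\end{itemize}

To our knowledge, the query lower bound and the worst-case formulas of Corollary~\ref{cor:minimax} are new even without a ranking. Appendix~\ref{app:prior} credits the ideas on which the proofs build.

\section{Preliminaries: Rankings and Base Learners}

\paragraph{Supervised learning with a ranking.}
We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$. Features are indexed by rank, so $X_1$ has the highest score. The ranking is fixed before the data are drawn and may be arbitrarily bad.

An \emph{instance} $P$ is a set $S\subseteq[p]$ together with a conditional density $f(y\mid x_S)$ of $Y$ given $X$, relative to a fixed reference measure. Write $f(y\mid x_A)$ for the conditional density of $Y$ given $X_A$, and
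\[
h(A)=\E[-\log f(Y\mid X_A)]=H(Y\mid X_A).
\]
The risk of a fitted conditional density is $R_P(\hat f)=\E[-\log\hat f(Y\mid X)]$, averaged over the training data and a fresh pair. Logarithms are natural.

\begin{assumption}[Sparse model with independent features]\label{as:model}
The features are independent, and their law is the same for all instances. Moreover $|S|\le s$ for a known integer $1\le s\le n$, $f\le1$, and $\E\log^2f(Y\mid X_A)\le M^2$ for all $A\subseteq S$, where $M\ge1$.
\end{assumption}

For a finite label set $\mathcal Y$, the conditions on $f$ always hold with $M^2=|\mathcal Y|$. Independence gives $h(T)=h(T\cap S)$ for every $T$.

\paragraph{Base learners.}
Given $T\subseteq[p]$ and $i$ observations of $(X_T,Y)$, a base learner returns a conditional density $\hat f_{T,i}(y\mid x_T)$. We treat it as a black box.

\begin{assumption}[Learnability on given features]\label{as:learner}
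For every $T$ with $|T|\le s$, we have $\sum_{i=0}^{2n-1}\big(R_P(\hat f_{T,i})-h(T)\big)\le\rho$.
\end{assumption}

Each summand is nonnegative. For binary features and labels with arbitrary dependence, one can take $\rho=2^s\log(2n+1)$. For linear and probit models with standard Gaussian features and bounded signal, one can take $\rho=O(s\log(en/s)+\log n)$. See Appendix~\ref{app:examples}.

\section{The Rank-Cost Framework}

\subsection{From Ranks to Costs}
Define the cost of a feature and of a set by
\[
\ell_j=\log\max\{1,j/s\},\qquad L(T)=\sum_{j\in T}\ell_j .
\]
For an instance $P$ and a sample size $t\ge0$, put
\[
\Psi_t(A)=t\,h(A)+L(A),\qquad F_P(t)=\min_{A\subseteq S}\Psi_t(A).
\]
The minimizers are closed under union (Lemma~\ref{lem:mono}). Let $A^*(t)$ be the largest one.

\begin{definition}
The \emph{ceiling} of $P$ is the function $h_P^*(t)=h(A^*(t))$.
\end{definition}

The ceiling is the right derivative of the concave, piecewise linear function $F_P$, so it is a nonincreasing staircase. A group of features enters when the information it supplies over the whole sample pays for its ranks.

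\subsection{Selection and Refitting}
Let $q_T^t=\prod_{i=1}^t\hat f_{T,i-1}(y_i\mid x_{i,T})$, where each factor is trained on the preceding observations. This is a conditional density of the first $t$ labels given the columns in $T$. With $\eta=\sqrt{s/n}$, set
\[
\score_t(T)=-\log q_T^t+(1+\eta)L(T).
\]

\begin{algorithm}[H]
\caption{Selection by rank cost}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data, ranking, base learner, size bound $s$, integer $1\le m\le n/3$.
\STATE \textbf{Select:} let $\hat T$ minimize $\score_{n-m}(T)$ over $|T|\le s$.
\STATE \textbf{Refit:} using only the last $m$ observations, output $\hat f=\frac1m\sum_{i=0}^{m-1}\hat f_{\hat T,i}$.
\end{algorithmic}
\end{algorithm}

The first step is an exhaustive search. Section~\ref{sec:linear} considers efficient methods.

\section{The Ceiling and the Floor: Exact Learning Curves}

In this section every instance considered satisfies Assumptions~\ref{as:model} and~\ref{as:learner}, for one common base learner. We write $\hat f$ for the output of Algorithm~\ref{alg:main}, and put
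\[
\Delta=2\rho+12M\sqrt{sn}.
\]
This quantity does not involve $p$. If $M$ is bounded and $s,\rho=o(n)$, the choice $m=\lceil\sqrt{n\Delta}\,\rceil$ gives $m=o(n)$ and $\Delta/m=o(1)$.

\begin{theorem}[The Ceiling Is Attained]\label{thm:upper}
For every instance $P$,
\[
\E\big(h(\hat T)-h_P^*(n-2m)\big)_+\le\frac\Delta m,
\qquad
R_P(\hat f)\le h_P^*(n-2m)+\frac\Delta m .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Call a prior $\Pi$ on instances \emph{compatible} with the ranking if
\[
\Pi\big(S=(D\setminus\{j\})\cup\{i\}\big)\ge\Pi(S=D)
\qquad\text{whenever }i<j,\ j\in D,\ i\notin D .
\]
For example, convert the scores to inclusion probabilities by any increasing map, include features independently, and condition on $|S|\le s$. This prior is compatible, as is any mixture of such priors. Compatibility places no condition on the law of $f$ given $S$.

\begin{theorem}[No Calibration Passes the Ceiling]\label{thm:bayes}
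Let $\Pi$ be compatible. Every estimator $\tilde f$ based on $t\le n$ observations, even one that knows $\Pi$, satisfies
\[
\E_{P\sim\Pi}R_P(\tilde f)\ge\E_{P\sim\Pi}\,h_P^*(t+m)-\frac\Delta m .
\]
Consequently, the $\Pi$-average risk of $\hat f$ is at most $2\Delta/m$ above the Bayes risk at sample size $n-3m$, for all compatible $\Pi$ at once.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The ceiling is also optimal for each fixed response law. Suppose the features are identically distributed. Fix a law $f(y\mid z_1,\dots,z_k)$ with $k\le s$, and integers $r_1\le\dots\le r_k\le p$ with $r_i\ge i$. A \emph{placement} assigns distinct ranks $\phi(i)\le r_i$ to the variables $z_i$. Let $\mathcal C(f,r)$ be the resulting class of instances, and let $h_r^*$ be the ceiling computed by charging $z_i$ the cost $\ell_{r_i}$.

\begin{theorem}[Optimality for Each Response Law]\label{thm:local}
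Suppose the features are identically distributed. For every estimator $\tilde f$ based on $t\le n$ observations, even one that knows $f$ and $r$,
\[
\max_{P\in\mathcal C(f,r)}R_P(\tilde f)\ge h_r^*(t+m)-\frac\Delta m,
\qquad\text{while}\qquad
\max_{P\in\mathcal C(f,r)}R_P(\hat f)\le h_r^*(n-2m)+\frac\Delta m .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Taking $r_1=\dots=r_k=p$ gives the floor. Under \emph{any} ranking, the risk of $\hat f$ is at most $2\Delta/m$ above the minimax risk of a method that knows $f$, has no ranking, and sees $n-3m$ observations. The reason is that even the last-ranked feature is charged no more than a prior-free search must pay.

The formula also converts rankings into samples. If $s=p^{o(1)}$ and all relevant features have rank $p^{\alpha+o(1)}$ with $0<\alpha\le1$, the ranking has the effect of multiplying $n$ by $1/\alpha$. Improving every rank by a fixed factor changes the total cost by only $O(s)$, and has no first-order effect.

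\section{The Computational Ceiling: Linear Regression}\label{sec:linear}

Throughout this section,
\begin{equation}\label{eq:linear}
Y=\langle\beta,X\rangle+\xi,\qquad X\sim N(0,I_p),\qquad \|\beta\|^2\le K,\qquad \|\beta\|_0\le k\le s=o(n),
\end{equation}
with $\xi\sim N(0,1)$ independent of $X$. The constant $K$ is fixed and known, while $p,k,s,\beta,r$ may otherwise vary arbitrarily as $n\to\infty$. The prediction error of $b\in\mathbb R^p$ is $\Err(b)=1+\|b-\beta\|^2$.

For coefficients $a=(a_1,\dots,a_k)$ with $\|a\|^2\le K$, let $\mathcal C(a,r)$ consist of the vectors $\beta=\sum_ia_ie_{\phi(i)}$ over all placements $\phi$. Here $h(A)=\frac12\log(2\pi e\,v(A))$ with $v(A)=1+\|\beta_{A^c}\|^2$. Define $v^*$ by $h_r^*(t)=\frac12\log(2\pi e\,v^*(t))$.

\begin{corollary}[Statistical Limit]\label{cor:linear}
Assume \eqref{eq:linear} and fix $\varepsilon\in(0,1/2)$. The minimax expected squared prediction error over $\mathcal C(a,r)$ lies between $v^*((1+\varepsilon)n)-o(1)$ and $v^*((1-\varepsilon)n)+o(1)$. The upper bound is attained without knowledge of $a$ or $r$.
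\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{What Gradient Methods Can Reach}
Let $\mathbf X$ be the $n\times p$ design and $y$ the label vector. An \emph{$N$-query method} sees $y$ and at most $N$ adaptively chosen products $\mathbf Xw$ or $\mathbf X^\top u$. It may randomize and perform unlimited computation on the answers. A proximal gradient step for least squares, with any fixed penalty or feature scaling, takes two queries. So does a step on a subset of the rows, as used in cross-validation.

Define
\[
\Gamma_t(v)=1+\sum_{i=1}^ka_i^2\,\mathbf 1\{t\,a_i^2<2v\,\ell_{r_i}\},
\qquad
\valg(t)=\sup\{v\ge1:\Gamma_t(v)\ge v\}.
\]
Since $\Gamma_t$ is bounded and nondecreasing, $\valg(t)$ is its largest fixed point. Starting from $b^0=0$, consider the iteration
\begin{equation}\label{eq:iht}
\hat v=\frac{\|y-\mathbf Xb^t\|^2}{n},\qquad
u=b^t+\frac{\mathbf X^\top(y-\mathbf Xb^t)}n,\qquad
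b_j^{t+1}=u_j\,\mathbf 1\{nu_j^2\ge2(1+\varepsilon)\hat v\,\ell_j\}.
\end{equation}

\begin{theorem}[A Bounded Number of Queries Suffices]\label{thm:iht}
Assume \eqref{eq:linear}, fix $\varepsilon>0$, and let $t_0=\lceil\log(1+K)/\log(1+\varepsilon)\rceil$. Uniformly over $\beta\in\mathcal C(a,r)$,
\[
\Err(b^{t_0})\le\valg\big(n/(1+\varepsilon)^3\big)+o_P(1).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:iht}.\end{proof}

\begin{theorem}[Sublinearly Many Queries Do No Better]\label{thm:query}
Assume \eqref{eq:linear} and fix $\varepsilon>0$. There is a distribution on $\mathcal C(a,r)$ under which the output $b$ of every $o(n)$-query method, even one that knows $a$ and $r$, satisfies
\[
\Err(b)\ge\valg\big((1+\varepsilon)n\big)-o_P(1).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:query}.\end{proof}

The proof compares the query process with a single Gaussian observation of the signal. In that simpler experiment, reaching correlation $\delta$ with the unrecovered signal has probability $e^{-\Omega(n\delta^2)}$. Until that correlation is reached, the relative entropy between the two experiments is only $O(n\delta^4)+o(n)$. For small $\delta$ this is too little to make the event likely.

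\subsection{Worst-Case Signals}
Let $\mathcal B(r)$ be the union of the classes $\mathcal C(a,r)$ over $\|a\|^2\le K$.

\begin{corollary}[Exact Minimax Errors]\label{cor:minimax}
Assume \eqref{eq:linear} and $\frac1n\sum_i\ell_{r_i}\to\tau\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item The minimax expected squared prediction error over $\mathcal B(r)$ tends to $\min\{1+K,\,e^{2\tau}\}$.
\item The infimum of the numbers $x$ for which some $o(n)$-query method has $\sup_{\beta\in\mathcal B(r)}\Prob(\Err(b)>x)\to0$ is $\min\{1+K,\,1/(1-2\tau)_+\}$, where $1/0=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Without a ranking, take $s=k$ and $r_i=p$, so that $\tau=\lim k\log(p/k)/n$. When $\tau\ge1/2$, no $o(n)$-query method beats the zero predictor in the worst case, however large the constant $K$ is. Gamarnik and Zadik \citep{gz} conjectured a barrier of this order for polynomial-time algorithms. Corollary~\ref{cor:minimax} establishes it in the query model, at the sharp location $n=2k\log(p/k)$, and shows that a ranking moves it to $n=2\sum_i\ell_{r_i}$.

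\section{Discussion and Conclusion}

For sparse models with independent features, the first-order value of a relevance prior is determined by the log-ranks of the features that matter. One fixed map from ranks to costs is optimal, whatever the calibration of the scores. In Gaussian linear regression the same map is also optimal for gradient methods, which can face a worse limit.

The results have three limitations. Correlated features are not covered. The error terms vanish slowly, so constant-factor improvements in rank can still matter at practical sample sizes. Finally, Theorem~\ref{thm:query} bounds queries and not running time: for bounded $k$, for example, exhaustive search runs in polynomial time.

\appendix
\section{Comparison to Prior Work}\label{app:prior}

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Work & Model & Feature prior & Conclusion\\
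\midrule
\citep{statsformer} & General & Scores & Comparison with a library\\
\citep{stokell} & Linear & Ordering & Rates up to constants\\
\citep{khajehnejad,sed} & Linear & Known group sparsities & Recovery thresholds\\
\citep{sucandes,guo} & Linear, $n\gg k\log(p/k)$ & None & Minimax constant\\
\citep{rxz,luneau} & Known link and signal law & None & Bayes error\\
\citep{sc} & Known response model & None & Support recovery thresholds\\
\citep{cmw} & Known prior, $n\asymp p$ & General side information & Limit of $O(1)$ iterations\\
\midrule
Thms.~\ref{thm:upper}--\ref{thm:local} & Unknown law, indep.\ features & Any ranking & Learning curve\\
Thms.~\ref{thm:iht}--\ref{thm:query} & Gaussian linear & Any ranking & Limit of $o(n)$ queries\\
\bottomrule
\end{tabular}
\caption{The closest earlier results.}
\end{table}

Algorithm~\ref{alg:main} is a minimum description length estimator \citep{bc}, with prequential likelihoods \citep{dawid} and the averaging step of \citep{yb}. The usual analysis bounds the risk by about $F_P(n)/n$, whereas Theorem~\ref{thm:upper} obtains the slope of $F_P$. That ranks suffice for coding a monotone distribution is the idea behind universal codes for the integers \citep{elias}. Minima over subsets of this kind appear in support recovery \citep{sc} and in the output entropy of random codes \citep{bek}. Staircase error curves appear in \citep{luneau,lprz}. Lemma~\ref{lem:mono} is the comparison argument of Topkis \citep{topkis}.

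Iteration \eqref{eq:iht} is a form of iterative hard thresholding \citep{bd}. The map $\Gamma_t$ has the form of the decoding recursion for sparse superposition codes, where the coefficients are known \citep{jb,rgv}. Theorem~\ref{thm:query} uses Gaussian conditioning as in \citep{bm}, and tracks the overlap of the queries with a planted vector as in \citep{ser}. Linear query lower bounds for solving ill-conditioned least squares are proved in \citep{bhsw}. Low-degree evidence for the hardness of sparse regression is given in \citep{fp}.

\section{Deferred Proofs}

\subsection{Three Lemmas}

The first lemma says that a search through irrelevant features cannot predict the labels better than the relevant features it uses.

\begin{lemma}\label{lem:compress}
Fix an instance and $t\le2n$. For each $A\subseteq S$, let $g_A\ge0$ be a function of the first $t$ observations that does not depend on the columns in $S\setminus A$ and has integral at most one in the labels. Then
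\[
\E\max_{A\subseteq S}\big[\log g_A+t\,h(A)\big]\le3M\sqrt{sn}.
\]
\end{lemma}
\begin{proof}
Let $f_A=\prod_{i\le t}f(y_i\mid x_{i,A})$. By independence, $f_A$ is the conditional density of the labels given the columns in $A\cup S^c$. Hence $\E[g_A/f_A]\le1$, and Jensen's inequality gives $\E\max_A\log(g_A/f_A)\le s\log2$.

The variable $\zeta=-\log f(Y\mid X_A)$ is nonnegative, so for $\lambda>0$,
\[
\E e^{-\lambda\zeta}\le1-\lambda h(A)+\lambda^2M^2/2\le e^{-\lambda h(A)+\lambda^2M^2/2}.
\]
Thus $\E e^{\lambda(\log f_A+th(A))}\le e^{t\lambda^2M^2/2}$. Applying Jensen's inequality to the sum over $A$ and optimizing $\lambda$ gives $\E\max_A[\log f_A+th(A)]\le M\sqrt{2ts\log2}$. Add the two bounds.
\end{proof}

\begin{lemma}\label{lem:mono}
For any nonnegative feature costs, the minimizers of $\Psi_t$ are closed under union. Lowering the costs can only enlarge $A^*(t)$ and lower $h^*(t)$.
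\end{lemma}
\begin{proof}
For $j\notin A$, independence gives $h(A)-h(A\cup\{j\})=I(X_j;Y,X_A)$. This is nonnegative and increases with $A$. So $h$ is nonincreasing and $\Psi_t$ is submodular. Let $\Psi_t'$ have costs no larger than those of $\Psi_t$, and let $A$ and $A'$ minimize $\Psi_t$ and $\Psi_t'$. Then
\[
\Psi_t'(A\cup A')-\Psi_t'(A')\le\Psi_t(A\cup A')-\Psi_t(A')\le\Psi_t(A)-\Psi_t(A\cap A')\le0 .
\]
So $A\cup A'$ minimizes $\Psi_t'$, which proves both claims.
\end{proof}

Given $k\le s$ and $r_1\le\dots\le r_k$ with $r_i\ge i$, define the \emph{sections}
\[
C_i=\{1\le j\le r_i:j\equiv i \pmod k\},\qquad d_i=|C_i|.
\]
They are disjoint and nonempty. The \emph{section prior} draws each $\phi(i)$ uniformly from $C_i$, independently.

\begin{lemma}\label{lem:sections}
We have $\ell_{r_i}\le\log(2d_i)$, and $\E[\ell_{r_i}-\ell_{\phi(i)}]\le3$ under the section prior. The section prior and every compatible prior satisfy
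\begin{equation}\label{eq:spread}
\Pi(B\subseteq S)\le4^se^{-L(B)}\qquad\text{for all }B\subseteq[p].
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $r_i<i+d_ik\le2d_ik\le2d_is$. The $c$-th element $j$ of $C_i$ has $\max\{j,s\}\ge ck/2$, so $\ell_{r_i}-\ell_j\le\log(4d_i/c)$. The average over $c\le d_i$ is at most $1+\log4<3$.

Under the section prior, $B\subseteq S$ requires the elements of $B$ to lie in distinct sections. An element $j\in C_i$ is chosen with probability $1/d_i\le2e^{-\ell_j}$. This gives \eqref{eq:spread}.

Now let $\Pi$ be compatible, and put $u(B)=\Pi(B\subseteq S)$. Replacing $j\in B$ by a smaller index $i\notin B$ cannot decrease $u$. Indeed, supersets of $B$ that contain $i$ are counted both before and after the replacement. The other supersets map injectively, by the same replacement, to sets that omit $j$ and have at least as much mass.

Let $B=\{r_1<\dots<r_k\}$. We may assume $1\le k\le s$. Choosing one element from each of its sections produces $\prod_id_i\ge2^{-s}e^{L(B)}$ distinct sets $B'$. The $i$-th smallest element of $B'$ is at most $r_i$, so $B'$ is reached from $B$ by such replacements, starting with the smallest element. Hence $u(B')\ge u(B)$. The sum of $u$ over all sets is $\E2^{|S|}\le2^s$, and \eqref{eq:spread} follows.
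\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For every $\gamma>0$, comparison with an integral gives
\begin{equation}\label{eq:kraft}
\sum_je^{-(1+\gamma)\ell_j}\le s+s/\gamma .
\end{equation}
Put $w(T)=e^{-(1+\eta)L(T)}$ and $W=\sum_{T\subseteq[p]}w(T)$. By \eqref{eq:kraft}, $\log W\le2\sqrt{sn}$. For $t\le n$ we have $L(A^*(t))\le F_P(t)\le th(\emptyset)\le nM$. Assumption~\ref{as:learner} therefore gives
\begin{equation}\label{eq:code}
\E\,\score_t(A^*(t))+\log W\le F_P(t)+\rho+3M\sqrt{sn}.
\end{equation}

Take $t=n-m$ and $\hat A=\hat T\cap S$. The functions
\[
g_A=\frac1W\sum_{T\cap S=A,\ |T|\le s}w(T\setminus S)\,q_T^t
\]
satisfy the conditions of Lemma~\ref{lem:compress}. Since $w(\hat T)q_{\hat T}^t\le We^{-L(\hat A)}g_{\hat A}$,
\[
\Psi_t(\hat A)\le\score_t(\hat T)+\log W+\max_A\big[\log g_A+th(A)\big].
\]
Also $\score_t(\hat T)\le\score_t(A^*(t))$. By \eqref{eq:code} and Lemma~\ref{lem:compress}, the nonnegative gap $G=\Psi_t(\hat A)-F_P(t)$ has $\E G\le\rho+6M\sqrt{sn}$. Now
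\[
m\,h(\hat T)=\Psi_t(\hat A)-\Psi_{t-m}(\hat A)\le G+F_P(t)-F_P(t-m)\le G+m\,h_P^*(t-m),
\]
where the last step uses $F_P(t)\le\Psi_t(A^*(t-m))$. This proves the first claim.

The refitting sample is independent of $\hat T$. By convexity of $-\log$ and Assumption~\ref{as:learner}, $R_P(\hat f)\le\E h(\hat T)+\rho/m$. The second claim follows because $\E G+\rho\le\Delta$. \qed

\subsection{Proofs of Theorems~\ref{thm:bayes} and~\ref{thm:local}}\label{app:lower}

Let $\Pi$ satisfy \eqref{eq:spread}. Let $f_\Pi^t$ be the mixture density of the first $t$ labels given the features, and let $Q_t=\E[-\log f_\Pi^t]$ with $P\sim\Pi$. The law of the features does not depend on $P$, so $Q_{t+1}-Q_t$ is the Bayes risk $R_\Pi(t)$ at sample size $t$. Bayes risk is nonincreasing in $t$. Therefore
\begin{equation}\label{eq:slope}
R_\Pi(t)\ge(Q_{t+m}-Q_t)/m .
\end{equation}

\paragraph{Upper bound on $Q_t$.}
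The function $W^{-1}\sum_{|T|\le s}w(T)q_T^t$ has integral at most one in the labels, so its expected negative logarithm is at least $Q_t$. Keep only the term $T=A^*(t)$ and use \eqref{eq:code}. For $t\le n$ this gives
\[
Q_t\le\E_\Pi F_P(t)+\rho+3M\sqrt{sn}.
\]

\paragraph{Lower bound on $Q_{t+m}$.}
Fix the true instance $P$, with support $S$. Split the mixture according to the overlap of its support $S'$ with $S$:
\[
f_\Pi^{t+m}=\sum_{A\subseteq S}\Pi(S'\cap S=A)\,g_A\le8^s\max_Ae^{-L(A)}g_A .
\]
Here $g_A$ is the mixture conditional on $S'\cap S=A$, or zero if that event is null. It does not depend on the columns in $S\setminus A$. Since $L(A)\ge F_P(t+m)-(t+m)h(A)$, Lemma~\ref{lem:compress} gives
\[
Q_{t+m}\ge\E_\Pi F_P(t+m)-s\log8-3M\sqrt{sn}.
\]
Substituting both bounds in \eqref{eq:slope},
\begin{equation}\label{eq:converse}
m\,R_\Pi(t)\ge\E_\Pi\big[F_P(t+m)-F_P(t)\big]-\rho-9M\sqrt{sn}.
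\end{equation}

\paragraph{Conclusion.}
From $F_P(t)\le\Psi_t(A^*(t+m))$ we get $F_P(t+m)-F_P(t)\ge m\,h_P^*(t+m)$. With Lemma~\ref{lem:sections}, this proves the inequality in Theorem~\ref{thm:bayes}. Its last sentence follows from Theorem~\ref{thm:upper} on taking $t=n-3m$.

For Theorem~\ref{thm:local}, use the section prior, and let $F_r$ be computed with the costs $\ell_{r_i}$. Then $F_P(t)\le F_r(t)$, while Lemma~\ref{lem:sections} gives $\E_\Pi F_P(t+m)\ge F_r(t+m)-3s$. So \eqref{eq:converse} yields $R_\Pi(t)\ge h_r^*(t+m)-\Delta/m$, which is the lower bound. The upper bound follows from Theorem~\ref{thm:upper}, because $h_P^*\le h_r^*$ on $\mathcal C(f,r)$ by Lemma~\ref{lem:mono}. \qed

\subsection{Base Learners Satisfying Assumption~\ref{as:learner}}\label{app:examples}

For binary features and labels, run Laplace's rule separately for each value of $X_T$. Each of the at most $2^s$ rules has cumulative regret at most $\log(2n+1)$.

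In model \eqref{eq:linear}, $Y$ given $X_T$ is $N(\langle\beta_T,X_T\rangle,v(T))$ with $1\le v(T)\le1+K$. So Assumption~\ref{as:model} holds with $M$ depending only on $K$. Use the Bayes predictor with prior $N(0,I/s)$ on the coefficients and a uniform prior on the variances $1+i/n$, $0\le i\le\lceil Kn\rceil$.

Its cumulative loss is at most the average cumulative loss under any distribution on the parameters, plus the relative entropy of that distribution to the prior. Choose $N(\beta_T,I/n)$ for the coefficients and the first grid point at or above $v(T)$ for the variance. The expected excess loss is at most $(s+1)/(2n)$ per observation. So one can take
\[
\rho=s+1+\tfrac s2\big(\log(n/s)+K\big)+\log(Kn+2).
\]
For the probit model $Y=\operatorname{sign}(\langle\beta,X\rangle+\xi)$, the law of $Y$ given $X_T$ is probit with coefficients $\beta_T/\sqrt{v(T)}$. The probit loss has second derivative at most one, so the same bound applies.

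\subsection{Proof of Theorem~\ref{thm:iht}}\label{app:iht}

Let $S$ be the support of $\beta$, and let $\xi$ now denote the noise vector. Let $E$ be the column space of $\mathbf M=[\mathbf X_S,\xi]$. With probability tending to one, the following hold, uniformly over $B\subseteq S^c$:
\begin{align}
\|\mathbf M^\top\mathbf M/n-I\|&=o(1),\label{eq:g1}\\
\|\mathbf X_B\|&\le C\big(\sqrt n+\sqrt{L(B)}\big),\label{eq:g2}\\
\sup_{z\in E,\ \|z\|=1}\|\mathbf X_B^\top z\|^2&\le2(1+\varepsilon/2)L(B)+o(n).\label{eq:g3}
\end{align}

The first is the standard singular value bound for a Gaussian matrix with $o(n)$ columns. For the second, use $\Prob(\|\mathbf X_B\|>\sqrt n+\sqrt{|B|}+x)\le e^{-x^2/2}$ with $x^2/2=2L(B)+2s+n$. Sum over $B$ using \eqref{eq:kraft} with $\gamma=1$, and note that $|B|\le es+L(B)$.

For the third, condition on $\mathbf M$ and fix a unit vector $z\in E$. The coordinates of $\mathbf X_{S^c}^\top z$ are independent standard normals. For fixed $\gamma\in(0,1)$, \eqref{eq:kraft} gives
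\[
\E\sum_{B\subseteq S^c}\exp\Big(\frac{\|\mathbf X_B^\top z\|^2}{2(1+\gamma)}-(1+\gamma)L(B)\Big)
=\prod_{j\notin S}\Big(1+\sqrt{1+1/\gamma}\;e^{-(1+\gamma)\ell_j}\Big)\le e^{O(s)} .
\]
Sum over a $\gamma$-net of the unit sphere of $E$, which has $e^{O(s)}$ points, and apply Markov's inequality. Passing from the net to the sphere loses a factor $(1-\gamma)^{-2}$. Choosing $(1+\gamma)^2/(1-\gamma)^2\le1+\varepsilon/2$ proves \eqref{eq:g3}.

Work on this event and put $v_t=\Err(b^t)$. We show by induction on $t\le t_0$ that
\[
v_t=O(1),\qquad\|b^t_{S^c}\|=o(1),\qquad\|\mathbf X_{S^c}b^t_{S^c}\|=o(\sqrt n).
\]
These hold at $t=0$. Suppose they hold at $t$. The residual is then within $o(\sqrt n)$ of $z_0=\mathbf X_S(\beta-b^t)_S+\xi\in E$. By \eqref{eq:g1}, both $\hat v$ and $\|z_0\|^2/n$ equal $v_t+o(1)$, and $\|u_S-\beta_S\|=o(1)$.

\paragraph{Irrelevant features.}
Let $B$ be the set of coordinates retained in $S^c$. The threshold rule, \eqref{eq:g2} and \eqref{eq:g3} give
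\[
\sqrt{2(1+\varepsilon)\hat vL(B)}\le\sqrt n\,\|u_B\|\le\sqrt{2(1+\varepsilon/2)v_tL(B)}+o\big(\sqrt n+\sqrt{L(B)}\big).
\]
Since $v_t\ge1$, this forces $L(B)=o(n)$ and then $\|u_B\|=o(1)$. By \eqref{eq:g2}, $\|\mathbf X_Bu_B\|=o(\sqrt n)$.

\paragraph{Relevant features.}
The retained coordinates of $S$ contribute $o(1)$ to the error. Suppose $j\in S$ is discarded although $n\beta_j^2\ge2(1+\varepsilon)^2v_t\ell_j$. For large $n$ this implies $u_j^2\le\beta_j^2/(1+\varepsilon/2)$, so $|\beta_j|\le C_\varepsilon|u_j-\beta_j|$. These coordinates also contribute $o(1)$ in total.

Put $n'=n/(1+\varepsilon)^3$. Since $\ell_{\phi(i)}\le\ell_{r_i}$, counting the remaining discarded coordinates gives
\[
v_{t+1}\le\Gamma_{n'}\Big(\frac{v_t}{1+\varepsilon}\Big)+o(1)\le\max\Big\{\valg(n'),\frac{v_t}{1+\varepsilon}\Big\}+o(1).
\]
The last step holds because $\Gamma_{n'}(v)<v$ for $v>\valg(n')$, and $\Gamma_{n'}(v)\le\valg(n')$ otherwise. This closes the induction. Finally, $v_0/(1+\varepsilon)^{t_0}\le1\le\valg(n')$. \qed

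\subsection{Proof of Theorem~\ref{thm:query}}\label{app:query}

We first treat a single Gaussian observation. Write $P_V$ for the orthogonal projection onto $V$.

\begin{lemma}\label{lem:additive}
Let $\theta=\sum_{i\le k}\alpha_ie_{\phi(i)}$, where the $\phi(i)$ are independent and uniform on disjoint sets $C_i$ of sizes $d_i$. Let $Z=R\theta+G$, with $R>0$ and $G$ an independent standard Gaussian vector. Suppose that for some $\kappa\in(0,1)$,
\[
R^2\alpha_i^2\le2(1-\kappa)^2\log(2d_i)\qquad\text{for all }i.
\]
If a subspace $V$ of dimension at most $N$ is computed from $Z$ and independent randomness, then for all $\delta>0$,
\[
\Prob(\|P_V\theta\|>\delta)\le2\cdot4^k5^N\exp(-\kappa^2R^2\delta^2/256).
\]
\end{lemma}
\begin{proof}
Given $Z$, the $\phi(i)$ remain independent. Let $\mu_i$ be the largest posterior probability in section $i$. The $\mu_i$ are independent. Put
\[
x=R|\alpha_i|,\qquad\Lambda=\log(2d_i),\qquad z=\kappa\sqrt{2\Lambda}.
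\]
Changing measure to pure noise gives $\E\mu_i=d_i^{-1}\E\max_{j\in C_i}e^{xG_j-x^2/2}$. Bound the terms with $G_j\le x+z$ by their largest possible value, and the others by their sum. Since $x+z\le\sqrt{2\Lambda}$,
\[
\E\mu_i\le d_i^{-1}e^{((x+z)^2-z^2)/2}+e^{-z^2/2}\le3e^{-\kappa^2\Lambda}\le3e^{-2c\alpha_i^2},
\qquad c=\kappa^2R^2/4 .
\]

Call section $i$ \emph{bad} if $\mu_i>e^{-c\alpha_i^2}$, and \emph{good} otherwise. It is bad with probability at most $3e^{-c\alpha_i^2}$. Split $\theta=\theta_{\rm bad}+\theta_{\rm good}$ accordingly. Then $\E e^{c\|\theta_{\rm bad}\|^2}\le4^k$, so
\[
\Prob(\|\theta_{\rm bad}\|>\delta/2)\le4^ke^{-c\delta^2/4}.
\]

Now condition on $Z$ and the extra randomness. Fix a unit vector $w$, a number $\lambda>0$ and a good section $i$, and put $q=\lambda|\alpha_i|\|w_{C_i}\|$. The numbers $\lambda\alpha_iw_j$, $j\in C_i$, are at most $q$, and at most $q^2$ of them exceed one. Using $q^2\le e^q$,
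\[
\E\big[e^{\lambda\alpha_iw_{\phi(i)}}\mid Z\big]\le e+\mu_iq^2e^q\le e+e^{2q-c\alpha_i^2}\le4e^{\lambda^2\|w_{C_i}\|^2/c}.
\]
Multiplying over the good sections and optimizing $\lambda$ gives
\[
\Prob\big(\langle w,\theta_{\rm good}\rangle\ge\delta/4\mid Z\big)\le4^ke^{-c\delta^2/64}.
\]
If $\|P_V\theta_{\rm good}\|>\delta/2$, this event occurs for some $w$ in a $\frac12$-net of the unit sphere of $V$. There is such a net with at most $5^N$ points. A union bound finishes the proof.
\end{proof}

\paragraph{Step 1: reduction to the hard features.}
Use the section prior. Put $v=\valg((1+\varepsilon)n)$ and
\[
J=\{i:(1+\varepsilon)na_i^2<2v\ell_{r_i}\},\qquad\text{so that}\qquad v=1+\sum_{i\in J}a_i^2 .
\]
If $v=1$ there is nothing to prove. Otherwise reveal $\phi(i)$ for $i\notin J$, and all columns outside $\bigcup_{i\in J}C_i$. These are independent of the remaining variables, and their contribution can be subtracted from $y$. Condition on them and on the method's random seed.

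It suffices to treat the resulting deterministic method on the remaining columns, which we again call $\mathbf X$. The reduced model is
\[
\tilde y=y/\sqrt v=\mathbf X\theta+\xi/\sqrt v,\qquad
\theta=\sum_{i\in J}\frac{a_i}{\sqrt v}\,e_{\phi(i)},\qquad\|\theta\|^2=1-\frac1v .
\]
In particular $\tilde y\sim N(0,I_n)$, independently of $\theta$. By Lemma~\ref{lem:sections}, the hypothesis of Lemma~\ref{lem:additive} holds with
\[
R^2=(1+\varepsilon/2)n,\qquad(1-\kappa)^2=\frac{1+\varepsilon/2}{1+\varepsilon}.
\]

Call $\mathbf X^\top u$ a left query and $\mathbf Xw$ a right query. Add an initial left query $u=\tilde y/\|\tilde y\|$, and add the output as a final right query. The total number $N$ is still $o(n)$. By orthogonalizing and skipping redundant queries, we may assume that the queries on each side are orthonormal.

\paragraph{Step 2: the law of each answer.}
Let $U$ and $V$ be the spans of the left and right queries answered so far. The method knows $\tilde y$, $P_U\mathbf X$ and $\mathbf XP_V$. Define
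\[
\mathbf B=P_{U^\perp}\mathbf XP_{V^\perp},\qquad\theta_\perp=P_{V^\perp}\theta,\qquad
\omega=1-\|P_V\theta\|^2,\qquad g=\frac{P_{U^\perp}(\tilde y-\mathbf XP_V\theta)}{\omega}.
\]
Given $\theta$, every observation is a linear function of the Gaussian pair $(\mathbf X,\xi)$, chosen on the basis of earlier observations. By induction, the conditional law of $(\mathbf X,\xi)$ is obtained by conditioning on these linear constraints as if they were fixed. The only constraint on $\mathbf B$ is
\[
\mathbf B\theta_\perp+P_{U^\perp}\xi/\sqrt v=\omega g,\qquad\text{and}\qquad\|\theta_\perp\|^2+1/v=\omega .
\]
So $\mathbf B$ has conditional mean $g\theta_\perp^\top$. Its rows, in an orthonormal basis of $U^\perp$, are independent with covariance $P_{V^\perp}-\theta_\perp\theta_\perp^\top/\omega$. The new part of the next answer, which we call its \emph{innovation}, therefore has the following law.

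\begin{itemize}[leftmargin=*]
\item For a left query $u$, put $c=\langle u,g\rangle$. Then
\[
\mathbf B^\top u\sim N\big(c\,\theta_\perp,\ P_{V^\perp}-\theta_\perp\theta_\perp^\top/\omega\big),
\]
and $g$ is replaced by $g-cu$.
\item For a right query $w$, put $x=\langle w,\theta\rangle$ and $\omega'=\omega-x^2$. Then
\[
\mathbf Bw=xg+\sqrt{\omega'/\omega}\,G,\qquad G\sim N(0,P_{U^\perp}),
\]
and $g$ is replaced by $(\omega g-x\mathbf Bw)/\omega'=g-xG/\sqrt{\omega\omega'}$.
\end{itemize}
The initial query has $c=\|\tilde y\|$ and leaves $g=0$.

\paragraph{Step 3: stopping the process.}
Fix $\delta\in(0,1/2)$. Before each left query is answered, record the integer $\hat c$ obtained by rounding $c$ toward zero. Stop without answering in either of two cases:
\begin{itemize}[leftmargin=*]
\item \emph{success}: a right query would make $\|P_V\theta\|>\delta$;
\item \emph{overflow}: the recorded integers satisfy $\sum\hat c^2>R^2$.
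\end{itemize}

After the initial query, let $D$ be $\|g\|^2$ plus the sum of $c^2$ over the later answered left queries. It starts at zero and is unchanged by a left query. A right query increases its conditional mean by $\dim(U^\perp)(1/\omega'-1/\omega)$. Hence $D$ is a nonnegative submartingale, and telescoping shows that its final value satisfies
\begin{equation}\label{eq:energy}
\E D_{\rm end}\le n\Big(\frac1{1-\delta^2}-1\Big)\le2n\delta^2 .
\end{equation}
We set $D_{\rm end}=0$ if the initial query overflows.

We always have $\sum\hat c^2\le\|\tilde y\|^2+D_{\rm end}$. This includes an unanswered last query, since $c^2\le\|g\|^2$. Overflow thus requires $\|\tilde y\|^2>(1+\varepsilon/4)n$ or $D_{\rm end}>\varepsilon n/4$. Therefore
\begin{equation}\label{eq:overflow}
\Prob(\text{overflow})\le8\delta^2/\varepsilon+o(1).
\end{equation}

\paragraph{Step 4: a comparison experiment.}
The \emph{record} consists of $\theta$, $\tilde y$, and all integers and innovations up to the stopping time. Define a second law $\Prob'$ on records. The law of $(\theta,\tilde y)$, the rule for choosing queries and the stopping rules are unchanged. The integers are drawn independently, with mass $2^{-|j|}/3$ at $j\in\mathbb Z$. A left innovation is $P_{V^\perp}(\hat c\,\theta+G)$ with a fresh standard Gaussian $G$. A right innovation is $N(0,P_{U^\perp})$.

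Under $\Prob'$, draw $N$ integers in advance, and let $\mathbf c$ be their longest initial segment with $\|\mathbf c\|\le R$. The corresponding vectors $\hat c_i\theta+G_i$ can be simulated from one observation $Z=R\theta+G$. To do so, take $(\hat c_i/R)Z+G_i'$, where $(G_i')$ is an independent centered Gaussian family with covariance $(I-\mathbf c\mathbf c^\top/R^2)\otimes I$.

Run the simulated method until it ends or overflows, ignoring the success rule. The span of its right queries depends only on $Z$ and independent randomness. On the success event, the projection of $\theta$ onto this span has norm greater than $\delta$. Lemma~\ref{lem:additive} gives
\begin{equation}\label{eq:rare}
\Prob'(\text{success})\le\exp\big(-\kappa^2n\delta^2/256+o(n)\big).
\end{equation}

\paragraph{Step 5: the relative entropy.}
We bound $\KL(\Prob\|\Prob')$ by the chain rule. There are three kinds of terms.

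\emph{Integers.} Under $\Prob$, each integer is determined by the preceding record, so it contributes $\log3+|\hat c|\log2$. By Cauchy--Schwarz and \eqref{eq:energy}, $\E\sum|\hat c|\le\sqrt{2Nn}$. The total is $o(n)$.

\emph{Left innovations.} The two means differ by a vector of norm at most one. The covariances differ only along $\theta_\perp$, where the variance ratio is $1/(v\omega)\in[1/v,1]$. Each term is at most $\frac12+\frac12\log v$, and $v\le1+K$. The total is $O(N)=o(n)$.

\emph{Right innovations.} Over the answered queries, $\sum x^2\le\delta^2$, and $\omega\ge3/4$ throughout. Since $-z-\log(1-z)\le z^2$ on $[0,1/2]$, each term is at most
\[
\tfrac12x^2\|g\|^2+\tfrac n2(x^2/\omega)^2 .
\]
The second parts sum to at most $n\delta^4$. For the first parts, $\|g\|^2\le D$, and $x$ is determined before the answer. The submartingale property and \eqref{eq:energy} give
\[
\E\sum x^2D\le\E\Big[D_{\rm end}\sum x^2\Big]\le2n\delta^4 .
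\]

Altogether, $\KL(\Prob\|\Prob')\le2n\delta^4+o(n)$.

\paragraph{Step 6: conclusion.}
By data processing, every event $\mathcal E$ satisfies $\Prob(\mathcal E)\log(1/\Prob'(\mathcal E))\le\KL(\Prob\|\Prob')+\log2$. With \eqref{eq:rare}, this gives
\[
\Prob(\text{success})\le512\,\delta^2/\kappa^2+o(1).
\]
If neither success nor overflow occurs, the output lies in a subspace $V$ with $\|P_V\theta\|\le\delta$. Its prediction error is then at least $1+v(\|\theta\|^2-\delta^2)=v-v\delta^2$. Using \eqref{eq:overflow},
\[
\limsup_{n\to\infty}\Prob\big(\Err(b)<v-(1+K)\delta^2\big)\le\Big(\frac{512}{\kappa^2}+\frac8\varepsilon\Big)\delta^2 .
\]
For any fixed $\gamma>0$, letting $\delta\downarrow0$ shows that $\Prob(\Err(b)<v-\gamma)\to0$. \qed

\subsection{Proofs of Corollaries~\ref{cor:linear} and~\ref{cor:minimax}}\label{app:cor}

\paragraph{Corollary~\ref{cor:linear}.}
By Appendix~\ref{app:examples}, $\Delta=o(n)$. Take $m=\lfloor\varepsilon n/2\rfloor$. A predictor with worst-case expected squared error $\bar v$, used as the mean of a Gaussian density with variance $\bar v$, has log loss at most $\frac12\log(2\pi e\bar v)$. The lower bound thus follows from Theorem~\ref{thm:local}.

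For the upper bound, select $\hat T$ as in Algorithm~\ref{alg:main}. Since $1\le v(\hat T)\le1+K$, the first claim of Theorem~\ref{thm:upper} and Lemma~\ref{lem:mono} give $\E v(\hat T)\le v^*((1-\varepsilon)n)+o(1)$. Fit least squares on $\hat T$ with the last $m$ observations. By the formula for the mean of an inverse Wishart matrix, its expected prediction error given $\hat T$ is
\[
v(\hat T)\Big(1+\frac{|\hat T|}{m-|\hat T|-1}\Big)=v(\hat T)(1+o(1)).
\]

\paragraph{Corollary~\ref{cor:minimax}.}
Put $H=\sum_i\ell_{r_i}$. Comparing $A^*(t)$ with the full support gives $v^*(t)\le e^{2H/t}$. The fixed-point equation gives $\valg(t)\le1+2\valg(t)H/t$. Both $v^*$ and $\valg$ are also at most $1+K$. The upper bounds follow from Corollary~\ref{cor:linear} and Theorem~\ref{thm:iht} by taking $\varepsilon$ small. Neither estimator depends on $a$, and both bounds are uniform in $a$.

For the lower bounds, take $a_i^2=K'\ell_{r_i}/H$ with a fixed $K'\in(0,K]$, and put $t=(1+\varepsilon)n$. A subset of cost $xH$, $0\le x\le1$, has
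\[
\Psi_t=\tfrac t2\log\big(2\pi e(1+K'(1-x))\big)+xH,
\]
which is concave in $x$. Suppose $1+K'<e^{2\tau}$. For small $\varepsilon$ and large $n$, the value at $x=0$ is strictly smaller than the value at $x=1$. Every minimizer then has $x=0$, and $v^*(t)=1+K'$. Corollary~\ref{cor:linear} gives (i) on taking the supremum over such $K'$.

Suppose instead that $K'/(1+K')<2\tau$. For small $\varepsilon$ and large $n$, every nonzero $a_i$ satisfies $ta_i^2<2(1+K')\ell_{r_i}$, so $\valg(t)=1+K'$. Theorem~\ref{thm:query} gives (ii) on taking the supremum over such $K'$. \qed

\end{document}
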